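# Action-Conditional Self-Predictive Learning Converges in Almost Every MDP at Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive (BYOL) objectives train a representation by predicting its own future values. The existing description of what the action-conditional objective (BYOL-AC) learns requires transition matrices that are symmetric and share their eigenvectors. We show that conditioning on a long enough action sequence removes the need for both assumptions. In almost every finite MDP with at least two actions, at every sufficiently long horizon, the BYOL-AC ODE converges from almost every well-conditioned initialization to a global maximizer of a trace objective. Up to an exponentially small error, the limit is the top eigenspace of one matrix, the Perron eigenvector of a completely positive map. This reward-free representation fits the values of action sequences nearly as well as the best reward-specific representation, for all rewards at once. In random MDPs, a horizon logarithmic in the number of states suffices for this guarantee. Without action conditioning, the convergence result fails on a set of MDPs of positive measure, at every horizon.

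## 1 Introduction

Many reinforcement learning (RL) agents learn a representation by predicting their own future latent states, given a sequence of future actions (Guo et al., 2020; Schwarzer et al., 2021). The prediction target carries a stop-gradient (Grill et al., 2020), so training does not in general descend any fixed loss. It is therefore unclear whether training converges and what it learns.

Tang et al. (2023) modeled the action-free objective, BYOL-Π, by an ODE, and found a Lyapunov function when the dynamics are symmetric. Khetarpal et al. (2024) extended this analysis to the action-conditional objective BYOL-AC and to a difference objective, BYOL-VAR. They identify the maximizers of the Lyapunov function when the per-action transition matrices are symmetric with common eigenvectors. They leave open whether these assumptions can be relaxed, and whether convergence to a maximizer can be guaranteed. Their assumptions also limit what action conditioning can contribute: with common eigenvectors, it only changes the ranking of features that are already available to BYOL-Π.

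In this work we answer both questions for BYOL-AC conditioned on sequences of $H$ actions. The mechanism is that **long action sequences forget the prediction target**. When the actions are far from sharing eigenvectors, different sequences carry any one function in many different directions. The second moment of the results converges, after scaling, to a matrix $S$ that does not depend on the function (Lemma 2). The moving target then affects the speed of learning but hardly its direction.

Our results are as follows.

- **Global convergence.** At long horizons the ODE has an exact Lyapunov function and almost always converges to a global maximizer of the associated trace objective (Theorem 1). Convergence to the top features also holds when the predictor has no bias term (Theorem 2). The hypotheses hold in almost every MDP, for any full-support state distribution (Theorem 3).
- **The role of actions.** BYOL-VAR learns the same features, whereas BYOL-Π can fail at every horizon (Section 4).
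- **Optimality.** Self-prediction becomes equivalent to reconstruction, and its limit is near-optimal for every reward simultaneously (Theorems 4 and 5).
- **Horizon length.** Near-optimality needs no eigenvalue gaps, and $H=O(\log|\mathcal X|)$ suffices in random MDPs (Theorems 6 and 7).

To our knowledge, this is the first global convergence guarantee for self-prediction with a single encoder that covers almost every MDP. Related work is in Appendix A and proofs are in Appendix C.

## 2 Preliminaries

**Reinforcement Learning.** We consider a reward-free MDP with $n\ge3$ one-hot states, $m\ge2$ actions, and transition matrices $T_a$. Start states are drawn from a full-support distribution $d$. Actions are drawn independently from a full-support distribution $\pi$, and $T^\pi=\sum_a\pi_aT_a$. For a sequence $w=(a_1,\dots,a_H)$, let $T_w=T_{a_1}\cdots T_{a_H}$. For a reward $R\in\mathbb R^n$, the vector $T_wR$ is the expected reward after executing $w$.

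**Whitened Coordinates.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $D=\operatorname{diag}(d)$, and $\|R\|_D=\|D^{1/2}R\|$. Let $N=n-1$. Fix $B\in\mathbb R^{n\times N}$ such that $[\mathbf 1,B]$ is orthonormal for $\|\cdot\|_D$, and set

$$W=B^\top D,\qquad A_a=WT_aB,\qquad A^\pi=\textstyle\sum_a\pi_aA_a .$$

Then $W\mathbf 1=0$ and $\|R\|_D^2=(d^\top R)^2+\|WR\|^2$. Moreover $WT_w=A_wW$, where $A_w=A_{a_1}\cdots A_{a_H}$. Thus $A_a$ is the action of $T_a$ on functions modulo constants.

For a representation $\Phi\in\mathbb R^{n\times k}$, let $\Psi=W\Phi$, and let $\Pi_\Phi$ be the orthogonal projector onto the column span of $\Psi$. Unless stated otherwise, $1\le k<N$.

### 2.1 The BYOL-AC ODE with Horizon $H$

With one affine predictor per action sequence, the objective is

$$\text{BYOL-AC}_H=\mathbb E_{x\sim d,\;w\sim\pi^{\otimes H},\;y\sim T_w(\cdot|x)}\big\|P_w^\top\Phi^\top x+b_w-\operatorname{sg}(\Phi^\top y)\big\|^2,$$

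where $\operatorname{sg}$ is the stop-gradient. We study the two-timescale system

$$(P_w^*,b_w^*)_w\in\arg\min\text{BYOL-AC}_H,\qquad \dot\Phi=-\nabla_\Phi\text{BYOL-AC}_H\big|_{P^*,b^*}.\tag{1}$$

If the biases $b_w$ are fixed at zero, this is exactly the ODE of Khetarpal et al. (2024) with sequences as actions. We treat that version in Theorem 2. BYOL-Π uses one predictor for all $w$. The vector field of BYOL-VAR is that of BYOL-AC minus that of BYOL-Π.

## 3 Understanding Multi-Step Action-Conditional BYOL

### 3.1 Action Sequences Forget the Target

The dynamics are governed by the following linear map on symmetric $N\times N$ matrices:

$$\mathcal E(Z)=\textstyle\sum_a\pi_aA_aZA_a^\top .$$

Let $\bar\Phi=(I-\frac1n\mathbf 1\mathbf 1^\top)\Phi$. In place of an orthogonal initialization, we fix any $\kappa>1$ and initialize in

$$\mathcal U_\kappa=\{\Phi:\|\Phi\|_{\rm op}<\kappa,\ \sigma_{\min}(\bar\Phi)>1/\kappa\}.$$

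**Lemma 1 (Non-collapse).** *The ODE (1) is $\dot\Phi=g(\Phi;M(\Phi))$, where*

$$M(\Phi)=\mathcal E^H(\Psi\Psi^\top),\qquad g(\Phi;M)=2W^\top(I-\Pi_\Phi)M\Psi(\Psi^\top\Psi)^{-1}.\tag{2}$$

*It conserves $\Phi^\top\Phi$ and $\mathbf 1^\top\Phi$. Solutions starting in $\mathcal U_\kappa$ exist and stay in $\mathcal U_\kappa$ for all time.*

For a constant symmetric $M$, the field $g(\Phi;M)$ is the gradient of $\operatorname{Tr}(\Pi_\Phi M)$. The difficulty is that $M$ moves with $\Phi$.

**Assumption 1 (Primitivity).** *There is an $h\ge1$ such that, for every non-constant $R$, the vectors $\mathbf 1$ and $\{T_wR:|w|=h\}$ span $\mathbb R^n$.*

Equivalently, $\mathcal E^h$ maps every nonzero $Z\succeq0$ to a positive definite matrix. This is the opposite extreme from common eigenvectors.

**Lemma 2 (Forgetting the Target).** *Under Assumption 1, there are $\rho>0$ and $S,L\succ0$ with $\mathcal E(S)=\rho S$, $\mathcal E^*(L)=\rho L$, $\|S\|_{\rm op}=1$ and $\operatorname{Tr}(LS)=1$. Put $c_H(Z)=\rho^H\operatorname{Tr}(LZ)$, and let $\varepsilon_H$ be the smallest number such that*

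$$(1-\varepsilon_H)\,c_H(Z)\,S\preceq\mathcal E^H(Z)\preceq(1+\varepsilon_H)\,c_H(Z)\,S\qquad\text{for all }Z\succeq0.\tag{3}$$

*Then $\varepsilon_H\to0$ exponentially in $H$.*

We call $S$ the **Perron matrix**. Its eigenvalues are $1=s_1\ge\dots\ge s_N>0$. If $q$ is its $i$-th eigenvector, we call the function $Bq$ the $i$-th **Perron feature**.

### 3.2 The Trace Objective and Global Convergence

**Assumption 2 (Simple Spectrum).** *The eigenvalues of $S$ are distinct.*

We collect the relevant condition numbers in

$$\Gamma=\max\Big\{n,\ \kappa,\ \frac1{\min_xd_x},\ \operatorname{cond}(L),\ \frac1{\min_i(s_i-s_{i+1})}\Big\}.$$

The natural candidate $\operatorname{Tr}(\Pi_\Phi S)$ need not be monotone at a finite horizon, because its critical points differ slightly from those of the ODE. We correct it by combining the eigenvalues of $S$ with the eigenvectors of $M(\Phi)$.

**Lemma 3 (Trace Objective).** *There is an absolute constant $c_0\ge3$ with the following property. Under Assumptions 1 and 2, suppose $\varepsilon_H\le\Gamma^{-c_0}$. Then $M(\Phi)$ has simple spectrum throughout $\mathcal U_\kappa$. Let $Q(\Phi)$ be an orthogonal matrix of its eigenvectors, in decreasing order of eigenvalue, and define*

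$$f_H(\Phi)=\operatorname{Tr}\big(\Pi_\Phi\,Q(\Phi)\operatorname{diag}(s_1,\dots,s_N)\,Q(\Phi)^\top\big).$$

*The rescaled field $X=\dot\Phi/c_H(\Psi\Psi^\top)$ satisfies $\|\nabla f_H-X\|\le\frac12\|X\|$. In particular, $-f_H$ is a strict Lyapunov function for (1).*

**Theorem 1 (BYOL-AC ODE).** *Under the hypotheses of Lemma 3, every trajectory in $\mathcal U_\kappa$ converges exponentially fast to a critical point $\Phi_\infty$. For almost every initialization:*

1. *$\Phi_\infty$ is a global maximizer of $f_H$;*
2. *$\Pi_{\Phi_\infty}$ projects onto the top-$k$ eigenvectors of $M(\Phi_\infty)$;*
3. *$\Pi_{\Phi_\infty}$ is within $2\Gamma\varepsilon_H$, in operator norm, of the projector onto the top-$k$ eigenvectors of $S$.*

"Almost every" may refer to Lebesgue measure, or to volume on any level set of the conserved quantities. The latter covers orthonormal initializations. The hypothesis $\varepsilon_H\le\Gamma^{-c_0}$ holds for all large $H$ by Lemma 2.

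Without a bias, one feature must learn the constant function, and it does so exponentially faster than the others move. The conclusion survives this separation of timescales.

**Theorem 2 (BYOL-AC ODE without Bias).** *Suppose that Assumptions 1 and 2 hold, all transition probabilities are positive, and the $T_a$ have no common stationary distribution. Fix $2\le k<n$ and $\kappa>1$, and set $b_w=0$. For all large $H$, the ODE converges from every initialization with singular values in $(1/\kappa,\kappa)$. For almost every such initialization, the span of the limit is exponentially close, in $H$, to the span of $\mathbf 1$ and the top $k-1$ Perron features.*

**Theorem 3 (Almost Every MDP).** *Fix $n\ge3$, $m\ge2$, $d$ and $\pi$. The hypotheses on the MDP in Theorems 1 and 2 hold on an open set of full Lebesgue measure in the space of $m$-tuples of stochastic matrices.*

> **Key Insight.** At long horizons, BYOL-AC performs principal component analysis on the Perron matrix. This matrix is symmetric and positive definite even when no transition matrix is.

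## 4 Comparing BYOL-AC with BYOL-VAR and BYOL-Π

The variance relation of Khetarpal et al. (2024) has a form that needs no common eigenvectors. With $\bar A=(A^\pi)^H=\mathbb E_wA_w$,

$$\underbrace{\mathcal E^H(Z)}_{\text{BYOL-AC}}=\underbrace{\bar AZ\bar A^\top}_{\text{BYOL-}\Pi}+\underbrace{\mathbb E_w\big[(A_w-\bar A)Z(A_w-\bar A)^\top\big]}_{\text{BYOL-VAR}}.\tag{4}$$

Each term is the matrix $M$ in (2) for the corresponding objective. At long horizons the variance term dominates.

**Lemma 4 (Strict Variance Relation).** *Under Assumption 1, the spectral radius of $A^\pi$ is strictly less than $\sqrt\rho$.*

**Corollary 1 (BYOL-VAR ODE).** *Theorems 1 and 2 hold for BYOL-VAR with the same Perron matrix, after replacing $\varepsilon_H$ by another exponentially decaying sequence.*

The next result shows that action conditioning, an MDP-dependent horizon, and some condition on the MDP are all needed.

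**Proposition 1 (Failure Cases).** *Let $k=1$.*

1. *Let $n$ be odd. For almost every MDP in the nonempty open set where $A^\pi$ has no real eigenvalue, and for every $H$, a trajectory of BYOL-Π can converge only to a feature whose optimal predictor is $P=0$.*
2. *Let $n=3$ and fix any $H\ge1$. On a nonempty open set of MDPs, every trajectory of BYOL-AC is periodic and non-constant.*
3. *There is an MDP with symmetric, commuting $T_a$ in which BYOL-AC has two orthogonal attracting features at every horizon.*

## 5 Two Perspectives: Model-Based and Model-Free

For a target matrix $F$ with $n$ rows, define

$$\operatorname{Err}_H(\Phi,F)=\mathbb E_w\min_{P,b}\|T_wF-\Phi P-\mathbf 1b^\top\|_D^2 .$$

### 5.1 Fitting Dynamics

If $F$ is the target encoder, $\operatorname{Err}_H(\Phi,F)$ is the BYOL-AC loss minus its irreducible noise. If $F=I$, it is the error in reconstructing the full $H$-step transition matrices.

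**Theorem 4 (Model-Based View).** *Suppose Assumption 1 holds and $\varepsilon_H<1$. For every $F$ with a non-constant column there is $c_F>0$ such that, for all $\Phi$,*

$$\frac{1-\varepsilon_H}{1+\varepsilon_H}\le\frac{\operatorname{Err}_H(\Phi,F)}{c_F\operatorname{Err}_H(\Phi,I)}\le\frac{1+\varepsilon_H}{1-\varepsilon_H}.$$

This statement does not depend on how $\Phi$ and $F$ are parameterized. It therefore also applies to deep encoders with affine prediction heads, and to lagged or random targets.

### 5.2 Fitting Value Functions

Call $\Phi$ **$\alpha$-optimal** if

$$\operatorname{Err}_H(\Phi,R)\le(1+\alpha)\min_{\Phi'\in\mathbb R^{n\times k}}\operatorname{Err}_H(\Phi',R)\qquad\text{for every reward }R\in\mathbb R^n.$$

The competitor $\Phi'$ may depend on $R$.

**Theorem 5 (Model-Free View).** *In Theorem 1, the limit $\Phi_\infty$ is $5\varepsilon_H$-optimal for almost every initialization.*

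The model-free result of Khetarpal et al. (2024) concerns one-step values, averaged over isotropic rewards, at a maximizer. Theorem 5 concerns $H$-step values, for each reward separately, at the point that training reaches.

> **Key Insight.** At long horizons, predicting one's own latents, the next state, or any non-constant reward leads to the same features.

## 6 How Long a Horizon Is Needed?

Near-optimality does not require Assumption 2. Let $\tau(t)=\int_0^tc_H(\Psi_u\Psi_u^\top)\,du$ be the rescaled time.

**Theorem 6 (Gap-Free Guarantee).** *There is an absolute constant $c_1$ with the following property. Suppose Assumption 1 holds and $d$ is uniform. Draw $\Phi_0$ uniformly among orthonormal frames orthogonal to $\mathbf 1$. Let $\alpha,\delta\in(0,1)$ and $\Xi=n/(\alpha\delta s_N)$. If $\varepsilon_H\le\Xi^{-c_1}$, then with probability at least $1-\delta$, $\Phi_t$ is $\alpha$-optimal whenever $\tau(t)\ge\Xi^{c_1}$.*

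A **random MDP** is obtained by drawing the entries of each $T_a$ independently and uniformly from $[0,1]$, and then normalizing the rows.

**Theorem 7 (Logarithmic Horizon).** *There are absolute constants $m_0,c_2$ with the following property. Fix $m\ge m_0$, and let $d$ and $\pi$ be uniform. With probability tending to one as $n\to\infty$, a random MDP satisfies Assumption 1 with*

$$s_N\ge n^{-2},\qquad\varepsilon_H\le2n^43^{-H}\quad\text{for all }H.$$

*Hence Theorem 6 applies, for every $k$, once $H\ge c_2\log(n/(\alpha\delta))$.*

No MDP forgets its target faster in order of magnitude. Taking $Z$ of rank one in (3) shows that $\varepsilon_H<1$ requires $m^H\ge N$.

## 7 Discussion

**In summary,** conditioning on long action sequences replaces the symmetry and common-eigenvector assumptions by a property of almost every MDP. It gives global convergence, identifies the limit, and makes that limit near-optimal for all rewards.

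The results have **limitations**. They concern the population ODE with a separate predictor for each sequence. The learning signal scales as $\rho^H$, which can be very small, and we make no claim about sample complexity. The optimality guarantee concerns $H$-step open-loop values rather than optimal discounted values. MDPs with a nontrivial exact state abstraction are not primitive.

**Future work** could treat non-primitive MDPs, where a hierarchy of Perron matrices may appear, and predictors that share parameters across sequences.

# Appendix

## A Related Work

**Dynamics of Self-Predictive Learning.** The two-timescale model and the conservation argument in Lemma 1 are due to Tang et al. (2023). They address non-symmetric chains by adding a second encoder and a backward prediction. Ni et al. (2024) extend non-collapse to partially observable problems. Voelcker et al. (2024) prove that non-dominant invariant subspaces are unstable when $T^\pi$ is diagonalizable with positive real spectrum. Dai et al. (2026) and Senge (2026) study limits for a single symmetric operator. Arbel et al. (2026) give a Lyapunov function for two-view self-distillation.

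**What Is Learned.** Voelcker et al. (2024) show that action-free self-prediction and reconstruction generally select different subspaces. Theorem 4 shows that long action sequences close this gap. Bagatella et al. (2025) match latent-predictive gradients with those of successor-measure losses. Zhang et al. (2026) and Liu et al. (2026) study identifiability for action-conditioned objectives.

**Mathematical Tools.** Lemma 2 applies classical Perron–Frobenius theory for positive maps (Evans and Høegh-Krohn, 1978), and Assumption 1 is the real form of primitivity in Sanz et al. (2010). The limiting flow is a subspace version of the flow of Oja (1982), whose gap-free analysis appears in Allen-Zhu and Li (2017). Lemma 5 uses an angle condition in the manner of Absil et al. (2005). Lemma 6 is a quantum expander estimate in the spirit of Hastings (2007), Pisier (2014), and Lancien and Youssef (2023). We prove the version we need, with bounded entries and a constant number of matrices.

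## B Additional Intuition on Theory

**A Deterministic Example.** Consider a corridor $\{1,\dots,n\}$ with walls at both ends and equally likely actions left, stay and right. Let $e_i=W\mathbf 1_{\{x>i\}}$, so that $e_0=e_n=0$ and $e_1,\dots,e_N$ is a basis. The three actions send $e_i$ to $e_{i+1}$, $e_i$ and $e_{i-1}$.

Any nonzero vector can be shifted to a nonzero multiple of $e_1$, and then of any $e_j$. Padding with "stay" gives Assumption 1. Substitution shows that $S\propto\sum_i\sigma_ie_ie_i^\top$ with $\sigma_i=\sin(i\pi/n)$. The Perron features are therefore the non-constant eigenfunctions of the Dirichlet form $\sum_i(R_{i+1}-R_i)^2/\sigma_i$ relative to $\|\cdot\|_D$, smoothest first. This eigenproblem is irreducible and tridiagonal, so Assumption 2 holds too.

**State-Dependent Policies.** If data come from a full-support policy $\pi_b(a|x)$, weighting each sample by $\prod_t\pi_{a_t}/\pi_b(a_t|x_t)$ recovers (1) exactly. We do not analyze the unweighted loss.

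**Sums over Horizons.** Theorem 1 uses only (3) and linearity in $Z$. For the loss $\sum_{j\le H}\beta_j\,\text{BYOL-AC}_j$ with $\beta_j>0$, the analogue of (3) holds with error at most $\sum_j\beta_j\rho^j\varepsilon_j/\sum_j\beta_j\rho^j$. This is $O(1/H)$ when $\beta_j=\rho^{-j}$. It need not vanish for equal weights.

## C Proofs

### C.1 Proofs of Lemmas 1, 2 and 4

**Proof of Lemma 1.** Freeze the target at $F$, and subtract the conditional variance of $F^\top y$ given $(x,w)$. The remaining loss is

$$\mathbb E_w\|d^\top(\Phi P_w-T_wF)+b_w^\top\|^2+\mathbb E_w\|\Psi P_w-A_wWF\|^2 .$$

The optimal bias removes the first term, and least squares gives

$$\operatorname{Err}_H(\Phi,F)=\operatorname{Tr}\big((I-\Pi_\Phi)\,\mathcal E^H(WFF^\top W^\top)\big).\tag{5}$$

For $F=\Phi$ the optimal predictor is $P_w=(\Psi^\top\Psi)^{-1}\Psi^\top A_w\Psi$. The negative semi-gradient is $2W^\top\mathbb E_w[(A_w\Psi-\Psi P_w)P_w^\top]$, which is (2).

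Since $W\mathbf 1=0$ and $\Psi^\top(I-\Pi_\Phi)=0$, we have $\mathbf 1^\top\dot\Phi=0$ and $\Phi^\top\dot\Phi=0$. Hence $\bar\Phi^\top\bar\Phi$ is also conserved. Finally,

$$\|\Psi v\|^2=\min_c\|\Phi v-c\mathbf 1\|_D^2\ge(\min_xd_x)\|\bar\Phi v\|^2.\tag{6}$$

So each solution stays on a compact level set on which the field is smooth. ∎

**Proof of Lemma 2.** We use the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1). Suppose a linear map preserves a closed, pointed convex cone with nonempty interior, and some power sends every nonzero point of the cone into its interior. Then its spectral radius is an algebraically simple eigenvalue and exceeds all other eigenvalues in modulus. The right and left eigenvectors are interior to the cone and its dual.

Applied to $\mathcal E$ on the positive semidefinite cone, this gives $\rho,S,L$ and $\theta<1$ with

$$\|\rho^{-H}\mathcal E^H(Z)-\operatorname{Tr}(LZ)S\|\le C\theta^H\|Z\|.$$

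For $Z\succeq0$ we have $\|Z\|\le\operatorname{Tr}(LZ)/\lambda_{\min}(L)$. Also $I\preceq S/s_N$. Hence $\varepsilon_H\le C\theta^H/(s_N\lambda_{\min}(L))$. ∎

**Proof of Lemma 4.** Apply (4) with $H=h$ and $Z=S$. If the quadratic form of the variance term vanishes at $v$, then all vectors $A_w^\top v$ coincide. As $N\ge2$, some $u\ne0$ is orthogonal to them. Then $v^\top\mathcal E^h(uu^\top)v=0$, so $v=0$.

Thus $\bar AS\bar A^\top\prec\rho^hS$, which gives $\|S^{-1/2}(A^\pi)^hS^{1/2}\|_{\rm op}<\rho^{h/2}$. ∎

### C.2 Proofs of Lemma 3 and Theorem 1

We begin with a helper lemma.

**Lemma 5 (Gradient-Like Fields).** *Let $X$ be a smooth vector field and $f$ a bounded smooth function on an open subset $\mathcal O$ of Euclidean space. Suppose that, for a finite set $\Sigma$ and a constant $K$,*

$$\text{(i)}\ \ \|\nabla f-X\|\le\tfrac12\|X\|,\qquad\text{(ii)}\ \ \operatorname{dist}(f,\Sigma)\le K\|X\|^2.$$

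*Then every trajectory that stays in $\mathcal O$ for all large times converges exponentially fast. If $\nabla^2f$ has a positive eigenvalue at a zero of $X$, then the Jacobian of $X$ there has an eigenvalue with positive real part.*

*Proof.* By (i), $\dot f\ge\frac12\|X\|^2$. So $f$ increases to a limit $f_\infty$ and $\liminf\|X\|=0$. By (ii), $f_\infty\in\Sigma$. For large $t$, the gap $e=f_\infty-f$ equals $\operatorname{dist}(f,\Sigma)$, so $e\le-2K\dot e$ and $e$ decays exponentially. Cauchy–Schwarz gives $\int_t^{t+1}\|X\|\le\sqrt{2e(t)}$, which proves convergence.

At a zero, let $J$ be the Jacobian of $X$, let $\mathsf K=\nabla^2f$, and let $\mu$ be the least positive eigenvalue of $\mathsf K$. Linearizing (i) gives $\|\mathsf Kv-Jv\|\le\frac12\|Jv\|$. Along $\dot v=Jv$, therefore,

$$\tfrac{d}{dt}\,v^\top\mathsf Kv\ge\|Jv\|^2\ge\tfrac49\|\mathsf Kv\|^2\ge\tfrac49\mu\,v^\top\mathsf Kv .$$

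A solution starting with $v^\top\mathsf Kv>0$ grows exponentially, which proves the last claim. ∎

**Proof of Lemma 3.** In this subsection, $\lesssim$ and $\asymp$ hide factors $\Gamma^{O(1)}$ with absolute exponents. We write $\varepsilon=\varepsilon_H$ and $\Pi=\Pi_\Phi$, use $\mathrm d$ for the differential in $\Phi$, and use $[\cdot,\cdot]$ for the commutator.

*Step 1: the size of $g$.* By (6), the singular values of $\Psi$ are $\asymp1$. So are those of $W$, since $WW^\top=B^\top D^2B$. For every symmetric $M$, (2) then gives

$$\|g(\Phi;M)\|\asymp\|(I-\Pi)M\Pi\|\asymp\|[M,\Pi]\|.\tag{7}$$

*Step 2: the eigenvectors move slowly.* Let $\mathcal D(Z)=\rho^{-H}\mathcal E^H(Z)-\operatorname{Tr}(LZ)S$. Applying (3) to the positive and negative parts of a symmetric $Z$ gives $\|\mathcal D(Z)\|_{\rm op}\le\varepsilon\operatorname{Tr}(L|Z|)$. With $Z=\Psi\Psi^\top$, set

$$\hat M=M(\Phi)/c_H(Z)=S+\mathcal D(Z)/\operatorname{Tr}(LZ).$$

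Then $\|\hat M-S\|_{\rm op}\le\varepsilon$. Since $\mathcal D$ is linear, also $\|\mathrm d\hat M\|\lesssim\varepsilon$.

The eigenvalues $\lambda_i$ of $\hat M$ satisfy $|\lambda_i-s_i|\le\varepsilon$, so they are distinct. Choose the signs of the eigenvectors $q_i$ so that they are close to fixed eigenvectors of $S$. Then $Q$ is smooth. The identity $q_j^\top\mathrm dq_i=q_j^\top(\mathrm d\hat M)q_i/(\lambda_i-\lambda_j)$ for $j\ne i$ gives $\|\mathrm dQ\|\lesssim\varepsilon$.

*Step 3: the error is relative.* Put $Y=Q^\top\Pi Q$ and $\Omega=Q^\top\mathrm dQ$. Then $\mathrm dY=Q^\top(\mathrm d\Pi)Q+[Y,\Omega]$. For any constant symmetric $\Lambda$ we have $\operatorname{Tr}(\Lambda[Y,\Omega])=\operatorname{Tr}([\Lambda,Y]\Omega)$. Together with (7), this yields

$$\|\nabla\operatorname{Tr}(\Lambda Y)-g(\Phi;Q\Lambda Q^\top)\|\lesssim\varepsilon\|[\Lambda,Y]\|,\qquad\|g(\Phi;Q\Lambda Q^\top)\|\asymp\|[\Lambda,Y]\|.\tag{8}$$

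Take $\Lambda=\operatorname{diag}(s_i)$, so that $f_H=\operatorname{Tr}(\Lambda Y)$ and

$$\|[\Lambda,Y]\|^2=\sum_{i,j}(s_i-s_j)^2Y_{ij}^2.$$

Since $X=g(\Phi;\hat M)$ and $g$ is linear in its second argument,

$$\|X-g(\Phi;Q\Lambda Q^\top)\|\lesssim\|[\operatorname{diag}(\lambda_i-s_i),Y]\|\le2\varepsilon\Gamma\|[\Lambda,Y]\|.\tag{9}$$

For $c_0$ large enough, (8) and (9) give $\|X\|\asymp\|[\Lambda,Y]\|$ and $\|\nabla f_H-X\|\le\frac12\|X\|$. ∎

**Proof of Theorem 1.** The factor $c_H(\Psi\Psi^\top)$ is bounded between positive constants, so it suffices to study $X$.

*Convergence.* Let $\Sigma$ be the set of subset sums of the $s_i$. Since $Y$ is a projector,

$$\|X\|^2\gtrsim\sum_{i\ne j}Y_{ij}^2=\sum_iY_{ii}(1-Y_{ii})\ge\tfrac12\sum_i\operatorname{dist}(Y_{ii},\{0,1\})\ge\tfrac12\operatorname{dist}(f_H,\Sigma).\tag{10}$$

By Lemma 5, every trajectory converges to a zero of $X$. At a zero, $Y$ is diagonal.

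*Instability of the other critical points.* The map $\Phi\mapsto Y$ is a submersion into the manifold of rank-$k$ projectors. To see this, let $V$ be a tangent vector at $Y$ orthogonal to the range of $\mathrm dY$. Then $\nabla\operatorname{Tr}(VY)=0$, and (8) forces $[V,Y]=0$. A tangent vector is block off-diagonal with respect to $Y$, so $V=0$.

Consider a zero at which $Y\ne\operatorname{diag}(I_k,0)$. There are $i<j$ with $Y_{ii}=0$ and $Y_{jj}=1$. Rotating the $j$-th coordinate vector toward the $i$-th by an angle $t$ increases $\operatorname{Tr}(\Lambda Y)$ by $(s_i-s_j)\sin^2t$. This curve lifts through the submersion, so $\nabla^2f_H$ has a positive eigenvalue. By Lemma 5, the zero is linearly unstable.

*Almost every initialization.* We use Lee et al. (2017, Theorem 2). For a $C^1$ self-map of a manifold with everywhere invertible differential, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set. Apply this to the time-one map of $X$ on $\mathcal U_\kappa$.

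The same argument applies on each level set of the conserved quantities. These level sets are regular because $[\mathbf 1,\Phi]$ has full rank. Differentiating the conservation laws at a zero shows that the range of the Jacobian is tangent to the level set, so the unstable eigenvalue persists there.

Thus almost every limit has $Y=\operatorname{diag}(I_k,0)$, which is item 2. At such a point $f_H$ attains its upper bound $\sum_{i\le k}s_i$, which is item 1. Item 3 follows from $\|\hat M-S\|_{\rm op}\le\varepsilon$ and the Davis–Kahan bound $\varepsilon/(s_k-s_{k+1}-\varepsilon)$. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We treat BYOL-AC and BYOL-VAR together. Constants may depend on the MDP, $d$, $\pi$ and $\kappa$, but not on $H$.

Replace $W$ by the invertible matrix $\tilde W=\binom{d^\top}{W}$, and index coordinates by $0,\dots,N$. The calculation in Lemma 1 gives (2), with $\tilde W\Phi$ in place of $\Psi$ and with $A_a$ replaced by

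$$\tilde A_a=\tilde WT_a\tilde W^{-1}=\begin{pmatrix}1&u_a^\top\\0&A_a\end{pmatrix}.$$

The matrix $\Phi^\top\Phi$ is conserved, and (7) holds for the new $g$ and $\Pi$. Keep the notation $Z=W\Phi\Phi^\top W^\top$, and write

$$M(\Phi)=\begin{pmatrix}\mu&v^\top\\v&M_1\end{pmatrix}.$$

For BYOL-AC, $\mu=\mathbb E_w\|d^\top T_w\Phi\|^2$ and $M_1=\mathcal E^H(Z)$. For BYOL-VAR, $\mu$ is the total variance of $d^\top T_w\Phi$. In both cases $\mu$ and $\nabla\mu$ are bounded. Since $k\ge2$, we have $\|W\Phi\|\ge\sigma_2(\tilde W\Phi)\ge c>0$. Hence $c_H(Z)$ is of order $\rho^H$ and $\nabla\log c_H(Z)$ is bounded.

*Step 1: $\mu$ is bounded below.* We claim that for every probability vector $\nu$ and non-constant $R$, the number $\nu^\top T_wR$ is not constant over sequences of length $n+h$.

Suppose it is constant. Assumption 1 also holds at every length greater than $h$, because $\mathcal E$ sends nonzero positive semidefinite matrices to nonzero ones. Let $w',w''$ have the same length $i\le n$. The row vector $\nu^\top(T_{w'}-T_{w''})$ annihilates $\mathbf 1$ and all $T_wR$ with $|w|=n+h-i$, so it is zero. Averaging over sequences gives

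$$\nu^\top(T^\pi)^i(T_a-T^\pi)=0\qquad\text{for all }a\text{ and }0\le i<n.$$

By Cayley–Hamilton this holds for all $i$. Letting $i\to\infty$ shows that the stationary distribution of $T^\pi$ is stationary for every $T_a$, a contradiction.

Compactness now gives $\operatorname{Var}_w(\nu^\top T_wR)\ge c\|WR\|^2$ at length $n+h$, uniformly in $\nu$ and $R$. Conditioning on the first $H-n-h$ actions shows that $\mu\ge c'>0$ for all $H\ge n+h$.

*Step 2: the off-diagonal block is small.* In this step and the next, $O(\cdot)$ bounds both a function of $\Phi$ and its first derivative.

Positive stochastic matrices strictly contract $\max R-\min R$, so $\rho<1$. By Lemma 4, we can choose $r<\sqrt\rho$ exceeding both $\rho$ and the spectral radius of $A^\pi$. For BYOL-AC, the off-diagonal blocks at successive horizons satisfy

$$v_{j+1}=A^\pi v_j+\textstyle\sum_a\pi_aA_a\mathcal E^j(Z)u_a .$$

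This recursion is linear in $\Phi\Phi^\top$, and gives $v=O(r^H)$. Passing to BYOL-VAR changes $v$ by $O(r^H)$ and $M_1$ by $O(r^{2H})$.

*Step 3: diagonalization.* The top eigenvalue of $M$ is $\lambda_0=\mu+O(r^H)$, and it is uniformly separated from the others. Its eigenvector is proportional to $(1,z)$, where $z=(\lambda_0I-M_1)^{-1}v=O(r^H)$.

The columns of $\binom{-z^\top}{I}(I+zz^\top)^{-1/2}$ are an orthonormal basis of the orthogonal complement. In this basis, $M$ acts as

$$(I+zz^\top)^{-1/2}\big(M_1-vz^\top-zv^\top+\mu zz^\top\big)(I+zz^\top)^{-1/2}=\mathcal E^H(Z)+O(r^{2H}).$$

Put $\varepsilon=\varepsilon_H+(r^2/\rho)^H$, which decays exponentially and is at least $r^H$. Arguing as in Step 2 of Lemma 3,

$$M/c_H(Z)=Q\operatorname{diag}(\Theta,\lambda_1,\dots,\lambda_N)Q^\top,\qquad\lambda_i=s_i+O(\varepsilon),\qquad Q=(1\oplus Q_S)+O(\varepsilon).$$

Here $Q_S$ diagonalizes $S$, and $\Theta=\lambda_0/c_H(Z)$ satisfies $\Theta\ge c\rho^{-H}$ and $\|\nabla\Theta\|\le C\Theta$.

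Define $X=\dot\Phi/c_H(Z)$, $Y=Q^\top\Pi Q$ and $\Lambda=\operatorname{diag}(\Theta,s_1,\dots,s_N)$. Estimates (8) and (9) hold with constants independent of $H$, where $\Lambda$ is frozen when differentiating. In particular, $\|X\|\asymp\|[\Lambda,Y]\|$ and $\Phi\mapsto Y$ is a submersion.

*Step 4: two local Lyapunov functions.* Let $p=Y_{00}$. For $\sigma\in\{0,1\}$ and $\chi<1/2$, define

$$f_\sigma=\Theta\,(p-\sigma)+\sum_{i\ge1}s_iY_{ii}\qquad\text{on }\mathcal O_\sigma=\{|p-\sigma|<\chi\}.$$

On this set, once $\Theta\ge2$,

$$\|[\Lambda,Y]\|^2\ge2(\Theta-1)^2p(1-p)\ge\tfrac14\Theta^2|p-\sigma|.\tag{11}$$

The only term of $\nabla f_\sigma$ not covered by (8) is $(p-\sigma)\nabla\Theta$. By (11), its norm is at most $C\sqrt\chi\,\|X\|$. Hence

$$\|\nabla f_\sigma-X\|\le C(\varepsilon+\sqrt\chi)\|X\|.$$

Fix $\chi$ small and then take $H$ large. Condition (i) of Lemma 5 holds on $\mathcal O_\sigma$. Condition (ii) follows from (11) and the calculation in (10).

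*Step 5: conclusion.* Let $g_0=g(\Phi;q_0q_0^\top)$, where $q_0$ is the first column of $Q$. In the band $\chi/2\le p\le1-\chi/2$, (8) gives $\|g_0\|\ge c\sqrt\chi$ and $\|\nabla p-g_0\|\le C\varepsilon$. Also $\|X/\Theta-g_0\|\le C/\Theta$. For large $H$, the derivative of $p$ along $X$ is therefore bounded below by a positive constant throughout the band.

So every trajectory eventually stays in $\{|p-\sigma|\le\chi/2\}$ for one $\sigma$, and it converges by Lemma 5. At the limit, $Y$ is diagonal.

If $Y\ne\operatorname{diag}(I_k,0)$, use the rotation from the proof of Theorem 1. For $i\ge1$ it leaves $p=\sigma$ unchanged and increases $f_\sigma$ by $(s_i-s_j)\sin^2t$. For $i=0$ it increases $f_0$ by $(\Theta-s_j)\sin^2t$. In both cases the zero is linearly unstable, and almost every trajectory avoids such zeros as before.

For the remaining limits, $\tilde W\Phi_\infty$ spans the first $k$ columns of $Q$. Step 3 finishes the proof. ∎

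**Proof of Corollary 1.** The bias-free case was included above. By Lemma 4, there is $\theta<1$ such that for all $Z\succeq0$,

$$0\preceq\bar AZ\bar A^\top\preceq\|\bar A\|_{\rm op}^2\operatorname{Tr}(Z)\,I\preceq C\theta^Hc_H(Z)S .$$

So the variance term in (4) is linear in $Z$ and satisfies (3) with error $\varepsilon_H+C\theta^H$. Section C.2 used no other property of $\mathcal E^H$. ∎

### C.4 Proof of Theorem 3

The affine map $T\mapsto WTB$ sends matrices with unit row sums onto $\mathbb R^{N\times N}$. A preimage of $A$ is $\mathbf 1d^\top+BAW$, which is stochastic when $A$ is small. Null sets pull back to null sets, so it suffices to verify Assumptions 1 and 2 for almost every real tuple $(A_a)$.

*Primitivity.* Take $A_1$ diagonal with distinct entries, and $A_2$ the all-ones matrix. For $0\le i,j<N$, the product $A_1^iA_2^{2N-1-i-j}A_1^j$ is a nonzero multiple of $(A_1^i\mathbf 1)(A_1^j\mathbf 1)^\top$. By the Vandermonde determinant, these products span $\mathbb R^{N\times N}$. The determinant expressing this spanning property is therefore a nonzero polynomial in the tuple. So almost every tuple is primitive with $h=2N-1$.

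*Simple spectrum.* Primitivity is an open condition by compactness, and $S$ depends continuously on a primitive tuple. Hence the set $\mathcal B$ of tuples violating Assumption 1 or 2 is closed.

If $(A_a)$ is primitive, then so is $(GA_aG^{-1})$, and its Perron matrix is proportional to $GSG^\top$. The discriminant of $GSG^\top$ is a nonzero polynomial in $G$. Thus, for almost every tuple, almost every conjugate lies outside $\mathcal B$. By Fubini's theorem, there is a single invertible $G$ whose conjugation sends almost every tuple outside $\mathcal B$. Conjugation by $G$ is a linear isomorphism, so $\mathcal B$ is null.

*Remaining conditions.* Positivity holds on an open set of full measure. A positive $T_1$ has a unique stationary distribution $\nu$, which depends continuously on $T_1$. The equation $\nu^\top T_2=\nu^\top$ is a proper affine condition on $T_2$. ∎

### C.5 Proof of Proposition 1

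For $k=1$, write $\psi=W\Phi$. The BYOL-Π field is

$$2W^\top(I-\Pi_\Phi)\bar A\psi\,P,\qquad P=\psi^\top\bar A\psi/\|\psi\|^2.$$

It vanishes only if $P=0$ or $\psi$ is a real eigenvector of $\bar A$.

1. The open set is nonempty because $N$ is even. Suppose $A^\pi$ has no real eigenvalue but $(A^\pi)^H$ has one. Then a conjugate pair has merged, so $(A^\pi)^H$ has a repeated eigenvalue. For each $H$, this is a proper algebraic condition on $A^\pi$. Outside a countable union of null sets, every critical point therefore has $P=0$.

2. Let every $A_a$ be the same small positive multiple of the rotation by $45^\circ/H$. Then BYOL-AC coincides with BYOL-Π, and the field has no zero. Vanishing depends only on the direction of $\psi$, so by compactness there is still no zero after a small perturbation of the MDP. Each level set of the conserved quantities is a circle, and every trajectory goes around it periodically.

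3. Take $n=3$, uniform $d$ and $\pi$, and $A_1=\operatorname{diag}(a,0)$, $A_2=\operatorname{diag}(0,b)$ with small $a>b>0$. The angle $\vartheta$ of $\psi$ has velocity equal to a positive multiple of $\sin\vartheta\cos\vartheta\,(b^{2H}\sin^2\vartheta-a^{2H}\cos^2\vartheta)$. Both coordinate axes attract. ∎

### C.6 Proofs of Theorems 4 and 5

Let $\ell(\Phi)=\operatorname{Tr}((I-\Pi_\Phi)S)$ and $Z_F=WFF^\top W^\top$. By (3) and (5),

$$(1-\varepsilon_H)\,c_H(Z_F)\,\ell(\Phi)\le\operatorname{Err}_H(\Phi,F)\le(1+\varepsilon_H)\,c_H(Z_F)\,\ell(\Phi).\tag{12}$$

Theorem 4 follows with $c_F=c_H(Z_F)/c_H(Z_I)$.

By item 2 of Theorem 1 and (5), $\Phi_\infty$ minimizes $\operatorname{Err}_H(\cdot,\Phi_\infty)$ over all $n\times k$ matrices. Applying (12) with $F=\Phi_\infty$ gives $\ell(\Phi_\infty)\le\frac{1+\varepsilon_H}{1-\varepsilon_H}\ell(\Phi')$ for every $\Phi'$. Applying (12) again with $F=R$ gives

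$$\operatorname{Err}_H(\Phi_\infty,R)\le\Big(\frac{1+\varepsilon_H}{1-\varepsilon_H}\Big)^2\operatorname{Err}_H(\Phi',R).$$

The factor is at most $1+5\varepsilon_H$, since $\varepsilon_H\le1/10$. ∎

### C.7 Proof of Theorem 6

For uniform $d$, the matrix $U=\sqrt n\,W\Phi$ has orthonormal columns and $\Pi=UU^\top$. In rescaled time, (2) becomes

$$\Pi'=2(I-\Pi)\hat M\Pi+2\Pi\hat M(I-\Pi),\qquad\|\hat M-S\|_{\rm op}\le\varepsilon_H .$$

Fix an ordered eigenbasis of $S$. For $j<N$, let $E_j$ project onto its first $j$ vectors, and put $\Delta_j=s_j-s_{j+1}$. Let $u_j$ be the $\min(j,k)$-th largest eigenvalue of $E_j\Pi E_j$ on the range of $E_j$.

*A differential inequality.* The function $u=u_j$ is Lipschitz. At almost every time, $u'=x^\top\Pi'x$ for some corresponding unit eigenvector $x$. Write $\Pi x=ux+z$, where $E_jz=0$ and $\|z\|^2=u(1-u)$. Then

$$x^\top(I-\Pi)S\Pi x=u(1-u)\,x^\top Sx-z^\top Sz\ge\Delta_j\,u(1-u).$$

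Since $\|\Pi x\|^2=u$ and $\|(I-\Pi)x\|^2=1-u$, we obtain

$$u_j'\ge4\Delta_j\,u_j(1-u_j)-4\varepsilon_H\sqrt{u_j(1-u_j)}.\tag{13}$$

*Initialization.* By interlacing, $u_j\ge u_k$ for all $j$. In the eigenbasis, $U_0$ has the law of $G(G^\top G)^{-1/2}$, where $G$ is a standard Gaussian $N\times k$ matrix. Let $G_1$ be its top $k\times k$ block.

The distance of each row of $G_1$ from the span of the others is the absolute value of a standard Gaussian. With probability at least $1-\delta/2$, all these distances exceed $\delta/(2k)$, and then $\sigma_{\min}(G_1)^2\ge\delta^2/(4k^3)$. By Markov's inequality, $\|G\|^2\le2Nk/\delta$ with probability at least $1-\delta/2$. On both events,

$$u_k(0)\ge\sigma_{\min}(G_1)^2/\|G\|^2\ge\delta^3/(8n^5).$$

*Conclusion.* Set

$$\beta=\frac{\alpha s_N}4,\qquad\gamma=\frac\beta{2n^2},\qquad\omega=\min\Big\{\frac{\delta^3}{8n^5},\frac\beta{2n}\Big\}.$$

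For $c_1$ large enough, $\varepsilon_H\le\gamma\sqrt\omega/4$ and $\gamma^{-1}\log(1/\omega)\le\Xi^{c_1}$.

If $\Delta_j\ge\gamma$, then (13) gives $u_j'\ge2\gamma u_j(1-u_j)$ whenever $u_j\in[\omega,1-\omega]$. Hence $u_j\ge1-\omega$ at all rescaled times after $\gamma^{-1}\log(1/\omega)$. At those times, summation by parts gives

$$\ell(\Phi)-\min\ell=\sum_{j<N}\Delta_j\big(\min(j,k)-\operatorname{Tr}(\Pi E_j)\big)\le n^2\gamma+n\omega\le\beta .$$

Since $\min\ell\ge s_N$, we have $\ell(\Phi)\le(1+\alpha/4)\min\ell$. As $\varepsilon_H\le\alpha/10$, (12) shows that $\Phi$ is $\alpha$-optimal. ∎

### C.8 Proof of Theorem 7

Norms of linear maps on symmetric matrices are induced by the Frobenius norm.

**Lemma 6 (Expansion).** *Let $G_1,\dots,G_m$ be $n\times n$ matrices with independent, centered, uniform entries of variance $1/n$. Define*

$$\mathcal G(Z)=\frac1m\sum_aG_aZG_a^\top,\qquad\mathcal R(Z)=\mathcal G(Z)-\frac{\operatorname{Tr}Z}{n}I.$$

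*For each $\eta\in(0,1)$ and each fixed $m\ge m_0(\eta)$, with probability tending to one,*

$$\|\mathcal R\|\le\eta,\qquad\|\mathcal G(I)-I\|_{\rm op}\le\eta,\qquad\|\mathcal G^*(I)-I\|_{\rm op}\le\eta .$$

*Proof.* Each of $\mathcal G(I)$ and $\mathcal G^*(I)$ is the sample covariance of $mn$ independent isotropic subgaussian vectors in $\mathbb R^n$. It is within $C/\sqrt m$ of $I$ in operator norm, with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). This proves the last two bounds.

Let $\mathcal F_r$ be the set of symmetric matrices of rank at most $r$ and operator norm at most $r^{-1/2}$. For $r=2^i\le n$ and $s=2^j\le n$, put

$$\beta_{ij}=\sup_{Z\in\mathcal F_r,\,Z'\in\mathcal F_s}|\operatorname{Tr}(Z'\mathcal R(Z))|.$$

*Unequal ranks.* On the preceding event, $\mathcal G$ and $\mathcal G^*$ increase the trace norm of a symmetric matrix by a factor of at most 2. Pairing the trace norm of the lower-rank matrix with the operator norm of the other gives $\beta_{ij}\le3\cdot2^{-|i-j|/2}$.

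*Comparable ranks.* Write $\operatorname{Tr}(Z'\mathcal G(Z))=\zeta^\top K\zeta$, where $\zeta$ lists the entries of the matrices $\sqrt nG_a$ and $K=(I_m\otimes Z\otimes Z')/(mn)$. Its mean is $\operatorname{Tr}Z\operatorname{Tr}Z'/n$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives, for $0<t\le1$,

$$\Pr\big(|\operatorname{Tr}(Z'\mathcal R(Z))|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|K\|^2},\frac t{\|K\|_{\rm op}}\Big\}\Big)\le2e^{-ct^2mn\sqrt{rs}}.$$

By the volume bound applied to the factors of an eigendecomposition, $\mathcal F_r$ contains an $r^{-1/2}/8$-net in operator norm of size at most $e^{Cnr}$. The difference between a matrix and its net point is $1/8$ times a sum of two elements of $\mathcal F_r$. So $\beta_{ij}$ is at most twice the maximum over the two nets.

If $|i-j|\le J$, then $r+s\le2^{1+J/2}\sqrt{rs}$. For $m$ large in terms of $J$ and $t$, a union bound gives $\beta_{ij}\le2t$ for all such pairs, with probability $1-o(1)$.

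*Summation.* Order the eigenvalues $z_1,z_2,\dots$ of a symmetric $Z$ by decreasing modulus, and group the indices into blocks $[2^i,2^{i+1})$. This gives $Z=\sum_i\alpha_iZ_i$, with $Z_i\in\mathcal F_{2^i}$, $\alpha_i=2^{i/2}|z_{2^i}|$ and $\sum_i\alpha_i^2\le2\|Z\|^2$. Decompose $Z'$ in the same way, and apply Cauchy–Schwarz for each value of $i-j$:

$$\|\mathcal R\|\le2\Big((2J+1)\,2t+6\sum_{l>J}2^{-l/2}\Big).$$

Choose $J$ large, then $t$ small, then $m$ large. ∎

**Proof of Theorem 7.**

*Step 1: reduction to Lemma 6.* Let $\xi_a$ be the matrix of unnormalized entries, and put $G_a=\sqrt{12/n}\,(\xi_a-\frac12\mathbf 1\mathbf 1^\top)$ and $B_0=B/\sqrt n$. With probability $1-o(1)$, all row sums are $(1+o(1))n/2$ by Hoeffding's inequality. Lemma 6 gives $\|G_a\|_{\rm op}\le\sqrt{2m}$. Since $\mathbf 1^\top B_0=0$,

$$\|\sqrt{3n}\,A_a-B_0^\top G_aB_0\|_{\rm op}=o(1).$$

Put $\tilde{\mathcal E}=3n\,\mathcal E$ and $\mathcal J(Z)=\operatorname{Tr}(Z)I/N$. Then $\tilde{\mathcal E}(Z)$ equals $B_0^\top\mathcal G(B_0ZB_0^\top)B_0$ up to an error of $o(1)$ times the norm of $Z$, in both the Frobenius and operator norms. We also have $B_0B_0^\top=I-\frac1n\mathbf 1\mathbf 1^\top$ and $\|\mathcal G(\frac1n\mathbf 1\mathbf 1^\top)\|\le\|\mathcal R\|+n^{-1/2}$, and likewise for the adjoint.

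Lemma 6 with parameter $1/300$ therefore gives, with $\eta=1/100$ and $n$ large,

$$\|\tilde{\mathcal E}-\mathcal J\|\le\eta,\qquad\tilde{\mathcal E}(I)\succeq(1-\eta)I,\qquad\tilde{\mathcal E}^*(I)\succeq(1-\eta)I.\tag{14}$$

*Step 2: the spectral gap.* The map $\mathcal J$ is a rank-one orthogonal projection. Outside the open discs of radius $1/4$ about $0$ and $1$, its resolvent has norm at most 4, so that of $\tilde{\mathcal E}$ has norm at most 5. Integrating around the two circles shows that $\tilde{\mathcal E}$ has a simple real eigenvalue $\tilde\rho$ near 1, whose spectral projection $\mathcal P$ satisfies

$$\|\mathcal P-\mathcal J\|\le5\eta,\qquad\|\tilde{\mathcal E}^H-\tilde\rho^H\mathcal P\|\le2\cdot4^{-H}.$$

Also $|\tilde\rho-1|\le\eta$, because $\mathcal J$ is self-adjoint. The map $\mathcal P=\lim\tilde\rho^{-H}\tilde{\mathcal E}^H$ has rank one and preserves positive semidefiniteness. So $\mathcal P(Z)=\operatorname{Tr}(LZ)S$ for some $S,L\succeq0$ with $\|S\|_{\rm op}=1$ and $\operatorname{Tr}(LS)=1$.

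*Step 3: lower bounds on $S$ and $L$.* For a unit vector $u$, let $Z_j=\tilde{\mathcal E}^j(uu^\top)$ and $r_j=\sqrt N\|Z_j\|/\operatorname{Tr}Z_j$. By (14),

$$\operatorname{Tr}Z_j\ge(1-\eta)^j,\qquad r_0=\sqrt N,\qquad r_{j+1}\le\frac{1+\eta r_j}{1-\eta}.$$

At $j=\lceil\ln N\rceil$ we get $r_j\le2$, so $\operatorname{Tr}\mathcal P(Z_j)\ge(1-5\eta r_j)\operatorname{Tr}Z_j\ge0.9\operatorname{Tr}Z_j$. Since $\mathcal P(Z_j)=\tilde\rho^j\mathcal P(uu^\top)$, for large $N$,

$$(u^\top Lu)\operatorname{Tr}S\ge0.9\Big(\frac{1-\eta}{1+\eta}\Big)^j\ge\frac2N .$$

The same argument for the adjoint gives $(u^\top Su)\operatorname{Tr}L\ge2/N$. Now $1\le\operatorname{Tr}S\le N$ and $\operatorname{Tr}L\operatorname{Tr}S=\operatorname{Tr}\mathcal P(I)\le1.05N$. Hence $L\succeq N^{-2}I$ and $S\succeq N^{-2}I$.

*Step 4: conclusion.* For $Z\succeq0$,

$$\|\tilde\rho^{-H}\tilde{\mathcal E}^H(Z)-\operatorname{Tr}(LZ)S\|_{\rm op}\le2\cdot3^{-H}\operatorname{Tr}Z\le2N^23^{-H}\operatorname{Tr}(LZ).$$

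Together with $I\preceq N^2S$, this gives (3) with $\rho=\tilde\rho/(3n)$ and $\varepsilon_H\le2N^43^{-H}$. Once this bound is below one, $\mathcal E^H(Z)\succ0$ for every nonzero $Z\succeq0$, which is Assumption 1. Finally, $\Xi\le n^3/(\alpha\delta)$, so the hypothesis of Theorem 6 holds for $H\ge c_2\log(n/(\alpha\delta))$. ∎
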